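# Strategyproof Learning without Separability: The Exact Manipulability of Licchavi

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global model learned by Licchavi is known to be strategyproof when local losses are coordinate-wise separable, and to admit no bound on the gain from lying in general. We determine what happens in between. Consider $N\ge3$ users in dimension $d$, and let the other users' losses have condition numbers at most $\kappa_1\ge\dots\ge\kappa_{N-1}$. We prove that the worst-case factor a strategic user can gain is exactly
$$\prod_{n=1}^{\min(d,N)-1}\frac{\kappa_n+1}{2\sqrt{\kappa_n}}.$$
The upper bound holds for a finer measure of non-separability, which vanishes precisely on separable losses. We also give a variant of Licchavi that is exactly strategyproof, for global and personalized models alike, without any separability assumption.

## 1 Introduction

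A model trained on its users' data is a collective decision, and users who care about that decision may label their data so as to steer it. A learning algorithm is *strategyproof* if such steering does not pay.

Farhadkhani, Guerraoui, Hoang and Serena [FGHS21] formalized this requirement for algorithms that learn one global model and one personalized model per user. They proposed Licchavi, in which each user pulls on each coordinate of the global model with a bounded force. Their main theorem asserts strategyproofness when the local losses are statistically consistent (*gradient PAC\**) and *coordinate-wise separable*. They also showed that, without separability, lying can divide a user's distance to their preferred model by an arbitrarily large factor.

Separability is a severe restriction. In linear regression, it requires every user's empirical covariance matrix to be exactly diagonal, which almost surely fails even for independent Gaussian features. The counterexample of [FGHS21], on the other hand, uses losses whose condition numbers tend to infinity. Ordinary learning problems fall under neither result. In this paper, we ask how much lying pays in such problems, and whether the gain can be removed.

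**Contributions.** Our main contribution is the exact worst-case gain against the global model of Licchavi. We introduce the *coupling* $\tau$ of a loss. It is zero if and only if the loss is separable, and it is at most $(\kappa-1)/(2\sqrt\kappa)$ for condition number $\kappa$. We prove that the gain is at most the product of $\sqrt{1+\tau_n^2}$ over the $\min(d,N)-1$ most coupled other users (Theorem 2). This concerns the unmodified algorithm, with any finite number of users. The global guarantee of [FGHS21] is the case $\tau_n=0$. For all $N\ge3$, all $d$ and all prescribed condition numbers, ridge regression instances show that the bound cannot be lowered (Theorem 1).

Our second contribution concerns personalized models. We observe that the user-targeted half of the main theorem of [FGHS21] needs an $\ell_1$ penalty, and fails for the smoothed penalty with which it is stated (Proposition 2). We then define *profiled* Licchavi, which agrees with the $\ell_1$ version on separable losses. It is global-targeted and user-targeted strategyproof for *every* gradient PAC\* loss (Theorem 3). The amount of honest data it requires does not depend on the other users.

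**Related work.** The closest work is [FGHS21]. Besides the results above, it bounds the gain when all other users are replaced by a single quadratic function, and suggests rotating each user's coordinates to reduce this gain. It leaves open the justification of both approximations. To our knowledge, no finite bound had been proved for Licchavi itself with non-separable losses. El-Mhamdi et al. [EFGH23] bound the gain against the geometric median as the number of voters tends to infinity. We borrow the use of achievable sets from these two papers. Gradient PAC\* and the reduction from data attacks to model attacks come from [FGHV22]. The factor $(\kappa+1)/(2\sqrt\kappa)$ is the classical constant of Kantorovich's inequality [Kan48]. What is new here is how these factors compound across users.

Strategyproof regression has mostly been studied for agents who care about predictions at their own data points [DFP10, CPPS18]. Huang et al. [HPM+26] recently settled the optimal approximation ratio for one point per agent. These works use different preferences from ours, and do not involve personalization. For agents who report a point, strategyproofness is closely tied to generalized coordinate-wise medians [Mou80, KR84, Jia26]. Our profiled variant combines this principle with the classical idea of profile likelihood.

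**Structure of the paper.** Section 2 recalls Licchavi. Section 3 determines its manipulability. Section 4 presents the profiled variant, and Section 5 concludes. The Appendix contains complete proofs.

## 2 Licchavi

There are $N\ge2$ users. User $n$ reports a dataset $\mathcal D_n$ of query-answer pairs, which defines a local loss $\mathcal L_n=\mathcal L(\cdot|\mathcal D_n)$ on $\mathbb R^d$. As in [FGHS21], all local losses are strongly convex and differentiable. Fix $w,\delta_c>0$, and let
$$h_\delta(t)=\sqrt{\delta^2+t^2},\qquad \delta_n=\frac{\delta_c}{\sqrt{1+|\mathcal D_n|}}.$$
Licchavi returns the global model $\rho$ and the personalized models $\theta_1,\dots,\theta_N$ that minimize
$$\sum_{n=1}^N\mathcal L_n(\theta_n)+w\sum_{n=1}^N\sum_{i=1}^d h_{\delta_n}(\theta_{ni}-\rho_i).\tag{1}$$
The minimum is unique [FGHS21, Proposition 1]. We call *$\ell_1$-Licchavi* any algorithm that minimizes (1) with $\delta_c=0$.

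We write $\|\cdot\|$ for the Euclidean norm. For $T\subseteq[d]$, the vector $x_T$ agrees with $x$ on $T$ and is zero elsewhere. A loss is *separable* if it is a sum of functions of one coordinate each. It is *$\kappa$-conditioned* if, for some $\mu>0$, it is $\mu$-strongly convex and has a $\kappa\mu$-Lipschitz gradient.

## 3 Strategyproofness

### 3.1 Definitions

The strategic user is $s=N$, with preferred model $\theta^\dagger$. Their honest dataset $\mathcal D^\dagger$ consists of $m$ random queries answered with $\theta^\dagger$. They may instead report any dataset $\mathcal D^\spadesuit$.

**Definition 1** ([FGHS21]). An algorithm is *global-targeted $\alpha$-strategyproof against* the other users' datasets $\vec{\mathcal D}_{-s}$ if the following holds. For all $\theta^\dagger$, all $\varepsilon,p>0$ and all large enough $m$, with probability at least $1-p$,
$$\forall\mathcal D^\spadesuit,\quad\|\rho(\mathcal D^\dagger,\vec{\mathcal D}_{-s})-\theta^\dagger\|\le(1+\alpha)\|\rho(\mathcal D^\spadesuit,\vec{\mathcal D}_{-s})-\theta^\dagger\|+\varepsilon .$$
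It is *user-targeted $\alpha$-strategyproof* against them if the same holds with $\theta_t$ in place of $\rho$, for every $t\in[N]$. We omit "against" when the property holds for all $\vec{\mathcal D}_{-s}$, and we omit $\alpha$ when it is zero.

**Definition 2** ([FGHV22]). The loss is *gradient PAC\** if, for every $K>0$, there are $A,B>0$ and $\beta<1$ with the following property. Whenever $\|\theta^\dagger\|\le K$, with probability tending to $1$ as $m\to\infty$,
$$\forall\theta,\quad\langle\theta-\theta^\dagger,\nabla\mathcal L(\theta|\mathcal D^\dagger)\rangle\ge Am\min\{\|\theta-\theta^\dagger\|,\|\theta-\theta^\dagger\|^2\}-Bm^\beta\|\theta-\theta^\dagger\|.\tag{2}$$

Let $\varepsilon_m(c)=(Bm^\beta+c)/(Am)$, which tends to $0$. If (2) holds and $\varepsilon_m(c)<1$, then Cauchy–Schwarz gives
$$\|\nabla\mathcal L(\theta|\mathcal D^\dagger)\|\le c\quad\Longrightarrow\quad\|\theta-\theta^\dagger\|\le\varepsilon_m(c).\tag{3}$$

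All our counterexamples use *ridge regression*, with any fixed $\nu>0$:
$$\mathcal L(\theta|\mathcal D)=\frac\nu2\|\theta\|^2+\frac12\sum_{(\mathcal Q,\mathcal A)\in\mathcal D}(\langle\mathcal Q,\theta\rangle-\mathcal A)^2 .$$
Honest queries and label noise are independent standard Gaussians. This loss is gradient PAC\*. Indeed, for the design matrix $X$ and the noise vector $\xi$, its gradient is $(X^TX+\nu I)(\theta-\theta^\dagger)+\nu\theta^\dagger-X^T\xi$. Moreover, $X^TX\succeq mI/2$ and $\|X^T\xi\|\le m^{3/4}$ with probability tending to $1$.

### 3.2 Main results

We start with the negative result.

**Theorem 1.** *Let $N\ge3$, $d\ge2$ and $\kappa_1\ge\dots\ge\kappa_{N-1}\ge1$. Suppose that $\alpha\ge0$ satisfies*
$$1+\alpha<\prod_{n=1}^{\min(d,N)-1}\frac{\kappa_n+1}{2\sqrt{\kappa_n}}.\tag{4}$$
*Then there are ridge regression datasets $\vec{\mathcal D}_{-s}$, with each $\mathcal L_n$ being $\kappa_n$-conditioned, against which Licchavi is not global-targeted $\alpha$-strategyproof.*

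The matching guarantee holds under a weaker assumption than bounded conditioning.

**Definition 3.** A loss $\mathcal L$ is *$\tau$-coupled*, for $\tau\in[0,\infty)$, if for all $\theta,\theta'$ and all $T\subseteq[d]$, the vectors $u=\theta'-\theta$ and $g=\nabla\mathcal L(\theta')-\nabla\mathcal L(\theta)$ satisfy
$$\langle g_T,u_T\rangle\le0\quad\Longrightarrow\quad\|u_T\|\le\tau\|u_{T^c}\|.$$

In words, a move along the coordinates in $T$ always meets some resistance, unless it comes with a comparable move along the other coordinates.

**Proposition 1.** *A local loss is $0$-coupled if and only if it is separable. The sum of a $\kappa$-conditioned loss and any differentiable convex separable function is $\frac{\kappa-1}{2\sqrt\kappa}$-coupled.*

**Theorem 2.** *Let the loss be gradient PAC\*. Suppose that $\mathcal L_n$ is $\tau_n$-coupled for each $n\ne s$, with users numbered so that $\tau_1\ge\dots\ge\tau_{N-1}$. Then Licchavi is global-targeted $(\Gamma-1)$-strategyproof against $\vec{\mathcal D}_{-s}$, where*
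$$\Gamma=\prod_{n=1}^{\min(d,N)-1}\sqrt{1+\tau_n^2}.$$

No coupling bound is required of the strategic user's honest or fabricated datasets. By Proposition 1, separable losses give $\Gamma=1$, while $\kappa_n$-conditioned losses give the right-hand side of (4). Hence the two theorems are both tight.

For a common condition number $\kappa$, the exact factor is $\big((\kappa+1)/(2\sqrt\kappa)\big)^{\min(d,N)-1}$. It grows exponentially with $\min(d,N)$ for every fixed $\kappa>1$. It stays bounded if and only if $\kappa-1=O(\min(d,N)^{-1/2})$. This second regime includes a basic statistical setting, in which the losses are almost surely not separable for $d\ge2$.

**Corollary 1.** *In ridge regression, suppose that each user $n\ne s$ gives arbitrary answers to at least $m_0$ independent standard Gaussian queries. Let $p\in(0,1)$, and suppose that $b=(\sqrt d+\sqrt{2\log(2N/p)})/\sqrt{m_0}$ satisfies $b^2\le1/2$. With probability at least $1-p$, Licchavi is global-targeted $\alpha$-strategyproof against their datasets, with $1+\alpha=\exp(3\min(d,N)\,b^2)$.*

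Thus $\alpha=O\big(d(d+\log(N/p))/m_0\big)$ once this ratio is at most $1$. Appendix A proves Proposition 1 and Corollary 1.

### 3.3 Reduced losses and model attacks

Following [FGHS21], define the reduced loss
$$\mathcal R_n(\rho)=\min_\theta\Big\{\mathcal L_n(\theta)+w\sum_ih_{\delta_n}(\theta_i-\rho_i)\Big\}.$$
Lemmas 1–3 of that paper give the following facts. The minimum is attained at a unique point $\theta_n^*(\rho)$. Licchavi returns the minimizer $\rho$ of $\sum_n\mathcal R_n$, together with $\theta_n=\theta_n^*(\rho)$. The function $\mathcal R_n$ is convex and differentiable, and its gradient $F^n=\nabla\mathcal R_n$ is
$$F^n(\rho)=w\,h'_{\delta_n}\big(\rho-\theta_n^*(\rho)\big)=\nabla\mathcal L_n(\theta_n^*(\rho)).\tag{5}$$
Here $h'$ acts coordinate-wise, and the second equality is the optimality condition of $\theta_n^*(\rho)$.

We call $F^n$ the *force* of user $n$, and we write $F=\sum_{n\ne s}F^n$. The $N$ forces cancel at the output, and $\|F^s\|_\infty\le w$. So, whatever $s$ reports, the global model lies in the *achievable set* $\{\rho:\|F(\rho)\|_\infty\le w\}$.

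A model attack $\theta$ leads to the loss
$$G_\theta(\rho)=w\|\rho-\theta\|_1+\sum_{n\ne s}\mathcal R_n(\rho).$$
A point $\rho$ minimizes $G_\theta$ if and only if
$$\|F(\rho)\|_\infty\le w,\quad\text{and}\quad F_i(\rho)=w\operatorname{sgn}(\theta_i-\rho_i)\ \text{ whenever }\theta_i\ne\rho_i.\tag{6}$$
We use the following form of the reduction of [FGHV22, FGHS21], proved in Appendix B.

**Lemma 1.** *If $\delta_c>0$, then $G_\theta$ has a unique minimizer $\rho[\theta]$. Suppose that the loss is gradient PAC\* and that $s$ answers $m$ random queries with model $\theta$. As $m\to\infty$, the global model converges in probability to $\rho[\theta]$, and the model of each user $t\ne s$ converges in probability to $\theta_t^*(\rho[\theta])$. This convergence also holds for $\ell_1$-Licchavi whenever $G_\theta$ has a unique minimizer.*

### 3.4 Proof sketch of the negative result

A user whose force along a coordinate is nearly $\pm w$ barely reacts to small moves along that coordinate. We use this saturation to make user $n$ react only to coordinates $1,\dots,n+1$ of the attack. We also make each user's loss much flatter than the previous one, so that user $n$ dominates along coordinate $n+1$.

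The attacker concedes a small error along coordinate $1$. Through user $1$, this frees coordinate $2$. Through user $2$, the moves along coordinates $1$ and $2$ together free coordinate $3$, and so on. Step $n$ multiplies the length of the move by almost $(\kappa_n+1)/(2\sqrt{\kappa_n})$. Appendix C gives the construction.

### 3.5 Proof sketch of the positive result

Because of saturation, the reduced losses can be arbitrarily ill-conditioned, even when the local losses are not. The key is to identify what they do inherit from the local losses. Fix two global models $\rho,\rho'$, and write
$$z=\rho'-\rho,\qquad g^n=F^n(\rho')-F^n(\rho).$$

**Lemma 2.** *Let $\mathcal L_n$ be $\tau_n$-coupled, and suppose that $\langle g^n_T,z_T\rangle\le0$. Then $J=\{i\in T:g^n_iz_i\le0\}$ satisfies $\|z_J\|\le\tau_n\|z_{T^c}\|$.*

**Lemma 3.** *Assume the coupling bounds of Theorem 2. Let $P\subseteq[d]$ be such that $z_i\ne0$ and $z_i\sum_{n\ne s}g^n_i\le0$ for all $i\in P$. Then $\|z\|\le\Gamma\|z_{P^c}\|$.*

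*Sketch of proof.* Some user satisfies the hypothesis of Lemma 2 with $T=P$. We remove the corresponding set $J$, pay a factor $\sqrt{1+\tau_n^2}$, and repeat. The chosen user resists the move along every remaining coordinate, and is thus never chosen again.

To obtain Theorem 2, we let $P$ be the set of coordinates along which the attack moves the global model in the direction of $\theta^\dagger$. Along these, honesty already exerts the maximal force, so Lemma 3 applies. At least a fraction $1/\Gamma$ of the move must then take place along the other coordinates, where it does not help the attacker. Appendix D has the full proofs.

### 3.6 Attacks on personalized models

Theorem 2 has no user-targeted counterpart.

**Proposition 2.** *In each of the following cases, there are ridge regression datasets against which user-targeted $\alpha$-strategyproofness fails for every finite $\alpha$:*

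*(a) Licchavi, with $\delta_c>0$, $d=1$ and any $N\ge2$;*

*(b) $\ell_1$-Licchavi, with $d=2$, $N=3$ and $\kappa$-conditioned losses, for any $\kappa>1$.*

The proof is in Appendix E. Every loss is separable when $d=1$, so part (a) contradicts the user-targeted half of [FGHS21, Theorem 2] as stated. The proof given there treats the target's penalty as an absolute value. For that penalty, the claim is the separable case of Theorem 3 below. Part (b) shows that switching to the $\ell_1$ penalty is not enough to go beyond separability.

## 4 Exact Strategyproofness in the General Case

### 4.1 Profiled Licchavi

Define the *profile loss* of user $n$ along coordinate $i$ by
$$\ell_{ni}(t)=\min\{\mathcal L_n(\theta):\theta_i=t\}-\min\mathcal L_n .$$
It is strongly convex and differentiable (Appendix F). For a quadratic loss with Hessian $H$ and minimizer $a$, it equals $(t-a_i)^2/(2(H^{-1})_{ii})$.

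Let $\varphi_{ni}$ be the derivative $\ell'_{ni}$ clipped to $[-w,w]$, and let $I_{ni}=\{t:|\ell'_{ni}(t)|\le w\}$. For each coordinate $i$, *profiled Licchavi* performs two steps.

1. It sets $\rho_i$ to the zero of $\sum_{n=1}^N\varphi_{ni}$ that is closest to $0$.
2. It sets $\theta_{ni}$ to the projection of $\rho_i$ onto the interval $I_{ni}$.

Each user still pulls on each coordinate with a force of at most $w$.

### 4.2 Guarantees

**Theorem 3.** *For every gradient PAC\* loss, profiled Licchavi is global-targeted and user-targeted strategyproof. More precisely, suppose that $\mathcal D^\dagger$ satisfies (2) and that $\varepsilon_m(w)<1$. Let $y^\dagger$ and $y^\spadesuit$ be the values of any one of the models $\rho,\theta_1,\dots,\theta_N$ under the reports $\mathcal D^\dagger$ and $\mathcal D^\spadesuit$. Then, simultaneously for all $N$, $\vec{\mathcal D}_{-s}$ and $\mathcal D^\spadesuit$,*
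$$\forall i\in[d],\quad|y^\dagger_i-\theta^\dagger_i|\le|y^\spadesuit_i-\theta^\dagger_i|+\varepsilon_m(w).\tag{7}$$

*Sketch of proof.* By gradient PAC\*, the honest interval $I_{si}$ lies close to $\theta_i^\dagger$. Outside this interval, honesty pulls towards it with maximal force, and no report can pull harder. Projections onto intervals preserve this comparison.

Profiling discards the correlations between coordinates. The next proposition bounds the cost, independently of $d$ and $N$.

**Proposition 3.** *For separable losses, profiled Licchavi minimizes the $\ell_1$-Licchavi excess loss*
$$\sum_{n=1}^N\big(\mathcal L_n(\theta_n)-\min\mathcal L_n+w\|\theta_n-\rho\|_1\big).$$
*For $\kappa$-conditioned losses, it minimizes this quantity up to a factor $\kappa^2$.*

Both results are proved in Appendix F.

## 5 Conclusion

We determined the exact worst-case gain from lying against the global model of Licchavi, which extends its guarantee from separable losses to all losses of finite coupling. We also showed that profiling yields exact strategyproofness without separability. Its approximation guarantee is weak, however, for ill-conditioned losses, such as those of users with fewer than $d$ data points. We leave open how well an exactly strategyproof algorithm can exploit the data of such users.

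# Appendix

## A Coupling

**Proof of Proposition 1.** Let $u,g$ be as in Definition 3. For a separable strongly convex loss, $g_iu_i>0$ whenever $u_i\ne0$. So $\langle g_T,u_T\rangle\le0$ forces $u_T=0$.

Conversely, let the loss be $0$-coupled. Taking $T=\{i\}$ shows that $g_iu_i>0$ whenever $u_i\ne0$. If $u_i=0$, replace $\theta'$ by $\theta'\pm\varepsilon e_i$ and let $\varepsilon\to0$. The gradient of a differentiable convex function is continuous, so $g_i=0$. Hence $\partial_i\mathcal L$ depends only on $\theta_i$, and $\mathcal L$ is separable.

For the second claim, adding a convex separable function can only increase $\langle g_T,u_T\rangle$. It thus suffices to treat a $\kappa$-conditioned loss. By [Nes04, Theorem 2.1.12],
$$(\kappa+1)\mu\langle g,u\rangle\ge\kappa\mu^2\|u\|^2+\|g\|^2 .$$
With $c=(\kappa+1)\mu/2$ and $q=(\kappa-1)/(\kappa+1)$, this says that $\|g-cu\|\le cq\|u\|$. Therefore
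$$\langle g_T,u_T\rangle\ge c\|u_T\|\,(\|u_T\|-q\|u\|).$$
If the left-hand side is nonpositive, then $\|u_T\|\le q\|u\|$. This is equivalent to $\|u_T\|\le\frac{q}{\sqrt{1-q^2}}\|u_{T^c}\|$, and $\frac q{\sqrt{1-q^2}}=\frac{\kappa-1}{2\sqrt\kappa}$. ∎

**Proof of Corollary 1.** For $k\ge d$, all singular values of a $k\times d$ standard Gaussian matrix are within $\sqrt d+t$ of $\sqrt k$, with probability at least $1-2e^{-t^2/2}$ [DS01]. Take $t=\sqrt{2\log(2N/p)}$ and a union bound over the users. The ridge term can only lower condition numbers. So, with probability at least $1-p$, all the other users' losses are $\kappa$-conditioned with $\kappa=(1+b)^2/(1-b)^2$. Since $b^2\le1/2$,
$$\frac{\kappa+1}{2\sqrt\kappa}=\frac{1+b^2}{1-b^2}\le e^{3b^2}.$$
Proposition 1 and Theorem 2 conclude. ∎

## B Reduction to model attacks

**Proof of Lemma 1.** Each $\mathcal R_n$ is convex and bounded below, so $G_\theta$ has a minimizer. Assume $\delta_c>0$. Take $z=\rho'-\rho\ne0$, and let $u=\theta_n^*(\rho')-\theta_n^*(\rho)$. By (5), both $\langle g^n,u\rangle$ and $\langle g^n,z-u\rangle$ are nonnegative. The first vanishes only if $u=0$, and the second only if $u=z$. Thus $\langle g^n,z\rangle>0$. So $\mathcal R_n$ is strictly convex, and the minimizer is unique.

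Now let $\delta_c\ge0$. Suppose that (2) holds with preferred model $\theta$, and that $\varepsilon_m=\varepsilon_m(w\sqrt d)<1$. By optimality, $\|\nabla\mathcal L_s(\theta_s^*(\rho))\|_\infty\le w$ for every $\rho$. By (3), both $\theta_s^*(\rho)$ and the minimizer $\hat\theta$ of $\mathcal L_s$ are then within $\varepsilon_m$ of $\theta$. Since $|t|\le h_\delta(t)\le|t|+\delta$,
$$w\|\rho-\theta_s^*(\rho)\|_1\le\mathcal R_s(\rho)-\min\mathcal L_s\le w\|\rho-\hat\theta\|_1+wd\delta_s .$$
Hence $\sum_{n=1}^N\mathcal R_n-\min\mathcal L_s$ differs from $G_\theta$ by at most $w\sqrt d\,\varepsilon_m+wd\delta_s$, uniformly in $\rho$. This bound tends to $0$ as $m\to\infty$.

Fix a sphere centered at $\rho[\theta]$. By uniqueness and compactness, $G_\theta$ exceeds its minimum by a positive margin on this sphere. For large $m$, the convex function $\sum_n\mathcal R_n$ is therefore larger on the sphere than at its center. All its minimizers then lie inside the sphere. This proves the convergence of the global model.

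Finally, $\theta_t^*$ is continuous. Indeed, it minimizes a strongly convex function which changes by at most $w\|\rho-\rho'\|_1$, uniformly, when $\rho$ is replaced by $\rho'$. ∎

Consequently, to refute global-targeted $\alpha$-strategyproofness, it suffices to find $\theta^\dagger,\theta^\spadesuit$ with
$$\|\rho[\theta^\dagger]-\theta^\dagger\|>(1+\alpha)\|\rho[\theta^\spadesuit]-\theta^\dagger\|.\tag{8}$$
Indeed, by Lemma 1, some dataset $\mathcal D^\spadesuit$ has an outcome as close as we wish to $\rho[\theta^\spadesuit]$, while the honest outcome converges to $\rho[\theta^\dagger]$. Definition 1 then fails for small $\varepsilon$. The same reasoning applies to user-targeted attacks, with $\theta_t^*(\rho[\cdot])$ in place of $\rho[\cdot]$.

## C Proof of the negative result

### C.1 Forces of quadratic losses

Consider a quadratic $\frac12(\theta-a)^TH(\theta-a)$ with $H\succ\nu I$. Up to a constant, it is the ridge loss of a dataset of any prescribed size at least $d$. To see this, take the rows of $X=(H-\nu I)^{1/2}$ as queries and the entries of $X^{-1}Ha$ as answers, and pad with pairs $(0,0)$.

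The inverse of $wh'_\delta$ is the function $\psi_\delta:(-w,w)\to\mathbb R$ given by
$$\psi_\delta(f)=\frac{\delta f}{\sqrt{w^2-f^2}},\qquad\text{with}\qquad\psi'_\delta(f)=\frac{\delta w^2}{(w^2-f^2)^{3/2}}.$$
By (5), the force of a user with the above loss is the inverse of the map $f\mapsto a+H^{-1}f+\psi_\delta(f)$. Given any $f\in(-w,w)^d$, the choice $a=-H^{-1}f-\psi_\delta(f)$ thus makes the force at $\rho=0$ equal to $f$. By the inverse function theorem, the Jacobian of the force at $0$ is then
$$M=(H^{-1}+E)^{-1},\qquad E=\operatorname{diag}\big(\psi'_\delta(f_1),\dots,\psi'_\delta(f_d)\big).\tag{9}$$

For an integer $\Lambda\ge1$, multiply $H$ by $\Lambda$ and $1+|\mathcal D|$ by $\Lambda^2$, keeping $f$ fixed. This divides $\delta$ by $\Lambda$, and so multiplies $M$ by $\Lambda$. The argument below is unaffected if this is done to all users with the same $\Lambda$. We may therefore ignore the constraint $H\succ\nu I$. We specify each user $n<N$ by a positive definite matrix $H_n$, a force $f^n$ at the origin, and a dataset size.

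### C.2 The counterexample

Let $r$ be the number of indices $n\le\min(d,N)-1$ with $\kappa_n>1$. By (4), $r\ge1$. Let $\tau_n=(\kappa_n-1)/(2\sqrt{\kappa_n})$. Again by (4), we can choose $t_n\in(0,\tau_n)$, for $n\le r$, such that $\prod_{n\le r}\sqrt{1+t_n^2}>1+\alpha$.

*The direction of attack.* Define $z\in\mathbb R^d$ by
$$z_1=1,\qquad z_{n+1}=t_n\|z_{[n]}\|\quad(1\le n\le r),\qquad z_j=0\quad(j>r+1).$$
Let $P=\{2,\dots,r+1\}$. Then
$$\|z\|=\prod_{n\le r}\sqrt{1+t_n^2}>1+\alpha,\qquad\|z\|^2-\|z_P\|^2=1.\tag{10}$$

*The Hessians.* For $n\le r$, let $v_n=z_{[n]}/\|z_{[n]}\|$ and
$$K_n=I+2\tau_n^2v_nv_n^T-\tau_n(v_ne_{n+1}^T+e_{n+1}v_n^T).$$
This matrix is the identity on the orthogonal complement of $v_n$ and $e_{n+1}$. On their span, it is
$$\begin{pmatrix}1+2\tau_n^2&-\tau_n\\-\tau_n&1\end{pmatrix},$$
with trace $2(1+\tau_n^2)$ and determinant $1+\tau_n^2$. The two eigenvalues are positive, and lie on either side of the diagonal entry $1$. Their ratio $k\ge1$ satisfies $(k+1)^2/(4k)=1+\tau_n^2$, so $k=\kappa_n$. Thus $K_n$ has condition number $\kappa_n$. Moreover,
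$$(K_nz)_{n+1}=(t_n-\tau_n)\|z_{[n]}\|<0.\tag{11}$$
For $r<n<N$, let $K_n=I$. For all $n<N$, we set $H_n=\eta^nK_n$, where $\eta\in(0,1)$ will be small.

*The forces at the origin.* Call a pair $(n,j)$ *saturated* if $j\in P$ and $n<j-1$. This requires $n<r$. Set $f^n_j=0$ for all $n$ when $j\notin P$. Let $\gamma\in(0,1/N)$. For $j\in P$ and $n\ne r$, set
$$f^n_j=\begin{cases}(-1)^{n+1}w(1-n\gamma)&\text{if }(n,j)\text{ is saturated},\\ w/N&\text{otherwise.}\end{cases}$$
Finally, for $j\in P$, set $f^r_j=w-\sum_{n\ne r,s}f^n_j$.

We must check that $|f^r_j|<w$, that is, that this last sum lies in $(0,2w)$. For $j=2$, it equals $(N-2)w/N$, which is positive because $N\ge3$. For $j\ge3$, the saturated terms alternate in sign, start with a positive term, and have strictly decreasing magnitudes below $w$. Their sum lies in $(0,w)$. The remaining terms have a sum in $[0,w)$. This proves the claim.

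By construction, $F_j(0)=w$ for $j\in P$, and $F_j(0)=0$ for $j\notin P$.

*The dataset sizes.* Let $|\mathcal D_n|=d$ for $n\ne r$, and define $E_n$ and $M_n$ by (9). Given $\eta$, first choose $\gamma$ so small that $(E_n)_{jj}\ge\eta^{-N}$ for every saturated pair. This is possible because $\psi'_\delta(f)\to\infty$ as $|f|\to w$. Then choose $|\mathcal D_r|\ge d$ so large that $E_r\preceq I$. The entries $(E_n)_{jj}$ of all unsaturated pairs are now bounded independently of $\eta$.

### C.3 Achievability of the attack

**Lemma 4.** *For small enough $\eta$, we have $\sum_{n<N}(M_nz)_j<0$ for all $j\in P$.*

*Proof.* For $n\le r$, the matrices $K_n$, $E_n$ and $M_n$ are block diagonal, with one block $[n+1]$ and otherwise blocks of size one. For $n>r$, they are diagonal. Fix $j\in P$.

If $n<j-1$, then the only nonzero entry in row $j$ of $M_n$ is
$$(M_n)_{jj}=\big(\eta^{-n}+(E_n)_{jj}\big)^{-1}\le\eta^N.$$
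If $n\ge j-1$, then the block containing $j$ involves no saturated pair of user $n$. On this block, as $\eta\to0$,
$$M_n=\eta^n(K_n^{-1}+\eta^nE_n)^{-1}=\eta^n\big(K_n+O(\eta)\big).$$
Since $j\le r+1\le N$, adding up these contributions gives
$$\sum_{n<N}(M_nz)_j=\eta^{j-1}\big((K_{j-1}z)_j+O(\eta)\big).$$
By (11), this is negative for small $\eta$. ∎

### C.4 Proof of Theorem 1

Fix $\eta$ as in Lemma 4. For small $\lambda>0$, we have $\|F(\lambda z)\|_\infty<w$. For coordinates in $P$, this follows from $F_j(0)=w$ and Lemma 4. For the others, it follows from $F_j(0)=0$ and continuity. Set
$$\theta^\spadesuit=\lambda z,\qquad\theta^\dagger=\lambda\frac{\|z\|^2}{\|z_P\|^2}\,z_P .$$
By (6), $\rho[\theta^\spadesuit]=\lambda z$. The vector $\theta^\dagger$ is positive on $P$ and zero elsewhere, so (6) also gives $\rho[\theta^\dagger]=0$. Now $\langle\theta^\dagger,\lambda z\rangle=\lambda^2\|z\|^2$. Using (10),
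$$\|\theta^\dagger\|^2=\frac{\lambda^2\|z\|^4}{\|z_P\|^2},\qquad\|\theta^\dagger-\lambda z\|^2=\|\theta^\dagger\|^2-\lambda^2\|z\|^2=\frac{\lambda^2\|z\|^2}{\|z_P\|^2}.$$
The ratio of the two distances is $\|z\|>1+\alpha$. This is (8). ∎

## D Proof of the positive result

### D.1 One user

**Proof of Lemma 2.** Write $g=g^n$ and $u=\theta_n^*(\rho')-\theta_n^*(\rho)$. By (5), $g$ is the increment of $\nabla\mathcal L_n$ that corresponds to the increment $u$ of the local model. By (5) again, and since $h'_{\delta_n}$ is strictly increasing,
$$\operatorname{sgn}(g_i)=\operatorname{sgn}(z_i-u_i)\quad\text{for all }i,$$
with $\operatorname{sgn}(0)=0$. This has three consequences.

1. For all $i$, we have $g_iu_i\le g_iz_i$.
2. If $g_iz_i\le0$, then $(z_i-u_i)z_i\le0$, and so $|z_i|\le|u_i|$.
3. If $|u_i|>|z_i|$, then $(z_i-u_i)u_i<0$, and so $g_iu_i<0$.

Let $U=T\cup\{i:|u_i|>|z_i|\}$. By items 3 and 1,
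$$\langle g_U,u_U\rangle\le\langle g_T,u_T\rangle\le\langle g_T,z_T\rangle\le0.$$
Definition 3 thus gives $\|u_U\|\le\tau_n\|u_{U^c}\|$. By item 2, $\|z_J\|\le\|u_J\|\le\|u_U\|$. By the definition of $U$, $\|u_{U^c}\|\le\|z_{U^c}\|\le\|z_{T^c}\|$. Chaining these inequalities proves the lemma. ∎

### D.2 All users

**Proof of Lemma 3.** Let $T_0=P$. Suppose that $T_k\subseteq P$ is nonempty. By hypothesis, $\sum_{n\ne s}\langle g^n_{T_k},z_{T_k}\rangle\le0$. So some user $n_k\ne s$ satisfies $\langle g^{n_k}_{T_k},z_{T_k}\rangle\le0$. Define
$$J_k=\{i\in T_k:g^{n_k}_iz_i\le0\},\qquad T_{k+1}=T_k\setminus J_k.$$
The set $J_k$ is nonempty, since a nonempty sum of positive terms is positive. Lemma 2 gives $\|z_{J_k}\|\le\tau_{n_k}\|z_{T_k^c}\|$, and hence
$$\|z_{T_{k+1}^c}\|^2\le(1+\tau_{n_k}^2)\|z_{T_k^c}\|^2.\tag{12}$$

The process reaches the empty set within $|P|$ steps. We have $|P|\le d-1$, since $P=[d]$ would give $z_{J_0}=0$, whereas $z_i\ne0$ on $P$.

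Moreover, $g^{n_k}_iz_i>0$ for every $i\in T_{k+1}$. So $\langle g^{n_k}_T,z_T\rangle>0$ for every nonempty $T\subseteq T_{k+1}$, and user $n_k$ is not chosen at any later step.

The process therefore involves distinct users, and at most $\min(d,N)-1$ of them. Multiplying the inequalities (12) yields $\|z\|^2\le\Gamma^2\|z_{P^c}\|^2$. ∎

### D.3 Proof of Theorem 2

Let $\rho=\rho[\theta^\dagger]$, and let $\rho'$ be any point of the achievable set. Put
$$x=\theta^\dagger-\rho,\qquad z=\rho'-\rho,\qquad P=\{i:x_iz_i>0\}.$$
For $i\in P$, condition (6) gives $F_i(\rho)=w\operatorname{sgn}(x_i)=w\operatorname{sgn}(z_i)$. Since $|F_i(\rho')|\le w$, we get $z_i(F_i(\rho')-F_i(\rho))\le0$. Lemma 3 applies, and gives $\|z_P\|\le\sigma\|z\|$ with $\sigma=\sqrt{1-\Gamma^{-2}}$. Therefore
$$\langle x,z\rangle\le\langle x_P,z_P\rangle\le\sigma\|x\|\|z\|,$$
and
$$\|x-z\|^2\ge\|x\|^2-2\sigma\|x\|\|z\|+\|z\|^2\ge(1-\sigma^2)\|x\|^2=\frac{\|x\|^2}{\Gamma^2}.$$
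In other words, $\|\rho[\theta^\dagger]-\theta^\dagger\|\le\Gamma\|\rho'-\theta^\dagger\|$.

Every dataset $\mathcal D^\spadesuit$ yields a global model $\rho'$ in the achievable set. By Lemma 1, for large $m$, the honest global model is within $\varepsilon$ of $\rho[\theta^\dagger]$ with probability at least $1-p$. The triangle inequality concludes. ∎

## E Counterexamples for personalized models

**Proof of Proposition 2.** In both cases, the target is user $1$. We exhibit $\theta^\dagger$ and $\theta^\spadesuit$ such that
$$\theta_1^*(\rho[\theta^\spadesuit])=\theta^\dagger\ne\theta_1^*(\rho[\theta^\dagger]).$$
By Appendix B, this rules out every finite $\alpha$.

(a) Give all users $n<N$ the same dataset, with loss $c\theta^2/2$ for some $c>\nu$. By (5), $\theta_1^*(\rho)$ is the solution $\theta$ of $c\theta=wh'_{\delta_1}(\rho-\theta)$, and $F(\rho)=(N-1)c\,\theta_1^*(\rho)$. In particular, $0<\theta_1^*(\rho)<\rho$ when $\rho>0$. Let
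$$\theta^\dagger=\frac{w}{Nc},\qquad\theta^\spadesuit=\theta^\dagger+\psi_{\delta_1}(w/N).$$
Then $0<\theta_1^*(\theta^\dagger)<\theta^\dagger=\theta_1^*(\theta^\spadesuit)$. Hence $|F|<w$ at both $\theta^\dagger$ and $\theta^\spadesuit$. By (6), $\rho[\theta^\dagger]=\theta^\dagger$ and $\rho[\theta^\spadesuit]=\theta^\spadesuit$, as required.

(b) As $\delta_c=0$, we may rescale the models and the losses. We thus assume $w=1$ and ignore the constraint $H\succ\nu I$. With $q=(\kappa-1)/(\kappa+1)$, let
$$\mathcal L_1(\theta)=\tfrac12\big\|\theta+(1,\tfrac12)\big\|^2,\qquad\mathcal L_2(\theta)=\tfrac12\theta^T\begin{pmatrix}1&-q\\-q&1\end{pmatrix}\theta+\big\langle(-\tfrac12,\tfrac12),\theta\big\rangle .$$
Their condition numbers are $1$ and $\kappa$. For $\rho$ near the origin, we have $\theta_1^*(\rho)=(\min(\rho_1,0),\rho_2)$ and $\theta_2^*(\rho)=\rho$. In this neighborhood, $\mathcal R_1+\mathcal R_2$ is strictly convex, with gradient
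$$F(\rho)=\big(\tfrac12+\min(\rho_1,0)+\rho_1-q\rho_2,\ \ 1+2\rho_2-q\rho_1\big).$$
For small $y>0$, let $\theta^\dagger=(0,y)$ and $\theta^\spadesuit=(2y/q,y)$. We have $F(0)=(\frac12,1)$ and $F(\theta^\spadesuit)=(\frac12+O(y),1)$. By (6), $\rho[\theta^\dagger]=0$ and $\rho[\theta^\spadesuit]=\theta^\spadesuit$. These minimizers are unique, by convexity and local strict convexity. Finally, $\theta_1^*(0)=0\ne\theta^\dagger$, while $\theta_1^*(\theta^\spadesuit)=\theta^\dagger$. ∎

## F Profiled Licchavi

### F.1 The algorithm is well defined

If $\mathcal L_n$ is $\mu$-strongly convex, then $\mathcal L_n(\theta)-\mu\theta_i^2/2$ is convex. Partial minimization preserves convexity, so $\ell_{ni}$ is $\mu$-strongly convex.

Let $\theta(t)$ attain the minimum that defines $\ell_{ni}(t)$. The differentiable function
$$t'\mapsto\mathcal L_n\big(\theta(t)+(t'-t)e_i\big)-\min\mathcal L_n$$
lies above the convex function $\ell_{ni}$, and touches it at $t$. So $\ell_{ni}$ is differentiable at $t$, with the same derivative. The other partial derivatives of $\mathcal L_n$ vanish at $\theta(t)$, which gives
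$$\nabla\mathcal L_n(\theta(t))=\ell'_{ni}(t)\,e_i.\tag{13}$$

The derivative $\ell'_{ni}$ is a continuous increasing bijection of $\mathbb R$, so $I_{ni}$ is a nonempty compact interval. The function $\Phi=\sum_n\varphi_{ni}$ is continuous and nondecreasing, with limits $\pm Nw$. Its zeros also form a nonempty compact interval. Both steps of the algorithm are thus well defined. Since $\rho_i$ is the zero closest to $0$, any other zero $t$ of $\Phi$ satisfies
$$t>\rho_i\ \Rightarrow\ t>0,\qquad t<\rho_i\ \Rightarrow\ t<0.\tag{14}$$

### F.2 Proof of Theorem 3

Fix a coordinate $i$. Write $\varepsilon=\varepsilon_m(w)$ and $W=[\theta_i^\dagger-\varepsilon,\theta_i^\dagger+\varepsilon]$. Superscripts $\dagger$ and $\spadesuit$ on $\rho$, $\Phi$, $\varphi_{si}$ and $I_{si}$ refer to the two reports. By (13) and (3), $I^\dagger_{si}\subseteq W$. The honest personalized model of $s$ has its $i$-th coordinate in $I^\dagger_{si}$, which proves (7) for this model.

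We claim that $\rho_i^\dagger<\min W$ implies $\rho_i^\spadesuit\le\rho_i^\dagger$. If not, choose $t$ with $\rho_i^\dagger<t<\min(\rho_i^\spadesuit,\min W)$. This point lies to the left of $I_{si}^\dagger$, so $\varphi^\dagger_{si}(t)=-w\le\varphi^\spadesuit_{si}(t)$. The other users' terms do not depend on the report of $s$. Hence
$$0\le\Phi^\dagger(t)\le\Phi^\spadesuit(t)\le0.$$
So $t$ is a zero of both functions. By (14), we get both $t>0$ and $t<0$, a contradiction. Symmetrically, $\rho_i^\dagger>\max W$ implies $\rho_i^\spadesuit\ge\rho_i^\dagger$.

Let $c$ be the projection of $\rho_i^\dagger$ onto $W$. In all cases, $\rho_i^\dagger$ lies between $c$ and $\rho_i^\spadesuit$.

Now let $y$ be the global model or the model of a user $n\ne s$. Then $y_i=\Pi(\rho_i)$, where $\Pi$ is the projection onto $\mathbb R$ or onto $I_{ni}$, respectively. This map does not depend on the report of $s$. It is monotone, so $y_i^\dagger$ lies between $\Pi(c)$ and $y_i^\spadesuit$. It is also $1$-Lipschitz, and $\Pi(\theta_i^\dagger)$ is the point of its range closest to $\theta_i^\dagger$. Therefore
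$$|\Pi(c)-\theta_i^\dagger|\le|\Pi(\theta_i^\dagger)-\theta_i^\dagger|+\varepsilon\le|y_i^\spadesuit-\theta_i^\dagger|+\varepsilon.$$
Both $\Pi(c)$ and $y_i^\spadesuit$ are thus within $|y_i^\spadesuit-\theta_i^\dagger|+\varepsilon$ of $\theta_i^\dagger$, and so is $y_i^\dagger$. This proves (7).

It follows that $\|y^\dagger-\theta^\dagger\|\le\|y^\spadesuit-\theta^\dagger\|+\sqrt d\,\varepsilon_m(w)$. Since $\varepsilon_m(w)\to0$, and since (2) holds with probability tending to $1$, Definition 1 holds with $\alpha=0$. ∎

### F.3 Proof of Proposition 3

Let $V$ be the excess loss of the proposition. Let $\tilde V$ be the same expression with $\mathcal L_n(\theta_n)-\min\mathcal L_n$ replaced by $\sum_i\ell_{ni}(\theta_{ni})$. The output of profiled Licchavi satisfies
$$\ell'_{ni}(\theta_{ni})=\varphi_{ni}(\rho_i)\in w\,\partial|\cdot|(\rho_i-\theta_{ni}),\qquad\sum_n\varphi_{ni}(\rho_i)=0.$$
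These are the optimality conditions of the convex function $\tilde V$, so the output minimizes $\tilde V$. For separable losses, $\tilde V=V$, which proves the first claim.

Now let $\mathcal L_n$ be $\kappa$-conditioned, with strong convexity constant $\mu_n$ and minimizer $a_n$. Then
$$\frac{\mu_n}2\|\theta-a_n\|^2\le\mathcal L_n(\theta)-\min\mathcal L_n\le\frac{\kappa\mu_n}2\|\theta-a_n\|^2.$$
Minimize each of the three terms with the $i$-th coordinate held fixed, and sum over $i$. This shows that $\sum_i\ell_{ni}(\theta_i)$ satisfies the same two bounds. Hence $V\le\kappa\tilde V$ and $\tilde V\le\kappa V$ everywhere. At the output of the algorithm, we obtain $V\le\kappa\min\tilde V\le\kappa^2\min V$. ∎
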